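# Speed Limits for Quantum Systems with Bounded Couplings: a Spectral Criterion and a Hamiltonian Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large an exponential decay rate a Lyapunov operator with a finite-dimensional, isolated ground space can have. The system is infinite-dimensional, with a bounded Hamiltonian and finitely many bounded coupling operators, all independent of time. We show that such a Lyapunov operator must be coercive, and that the growth of its eigenvalues limits the rate. For one coupling operator with $\|L\|^2\le g$, a Hamiltonian with $\|H\|\le h$, and eigenvalues $O(n^s)$, the optimal rate is $\min\{gs/(1+s),\,h\log(1+s)\}$ up to absolute constants. Thus no bounded coupling operator, however strong, compensates for a weak Hamiltonian. We find the sharp constants as $h\to\infty$ and as $s\to\infty$. The same estimates hold for the best actual decay rate of the excited population over initial states with a finite $s$-th moment of the number operator.

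## 1. Introduction

A standard way to prove that an open quantum system converges exponentially is to find an observable $V\ge0$ with $\mathcal L(V)\le-\gamma V$, where $\mathcal L$ is the generator of the dynamics. Pan et al. (2014) developed this method for coercive observables, and Pan et al. (2016) applied it to ground states of finite-level systems. Emzir, Woolley and Petersen (2020) gave a criterion for uniformly continuous semigroups which does not assume coercivity. It asks for a bounded observable with increasing eigenvalues whose ground states are the invariant states.

The exponentially stable examples of Emzir et al. use unbounded coupling operators and unbounded Lyapunov operators. So do the convergence results for multi-photon dissipation of Azouit et al. (2016), which were strengthened by Costa Rico et al. (2025). This raises the question of how much the criterion can deliver under its own assumption of a bounded generator. How slowly may the eigenvalues of $V$ grow, and which rates are then possible?

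The closest lower bounds that we know are speed limits for open systems. Benatti and Narnhofer (1988), Uzdin and Kosloff (2016) and Das et al. (2018) bound changes of entropy or purity in terms of the coupling operators. Malvetti (2024) studies time-optimal cooling under fast unitary control. The preprint *On Lindblad dynamics under normalized generators* (2026) bounds state conversion times for normalized generators, both with free Hamiltonians and without Hamiltonians. The times in these bounds tend to zero when the dissipation is allowed to grow. In the constructive direction, one coupling operator and a Hamiltonian suffice to stabilize a pure state in finite dimensions (Ticozzi et al., 2010). Ding et al. (2024) use one coupling operator to prepare ground states, and observe numerically that keeping the Hamiltonian term often shortens the mixing time.

In this article, we first show that coercivity cannot be dropped from an exponential Lyapunov criterion when there are finitely many bounded coupling operators and the ground space is finite-dimensional and isolated. A short argument then gives the sharp relation between the rate, the coupling strength and the eigenvalue growth.

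Our main result is a second obstruction, which applies to a single coupling operator and does not weaken as the coupling grows. Let $\Gamma(s;g,h)$ be the best rate of such a Lyapunov operator with eigenvalues $O(n^s)$, over all infinite-dimensional systems with one coupling operator, $\|L\|^2\le g$ and $\|H\|\le h$. Theorem 13 states that
$$
\Gamma(s;g,h)\asymp\min\Big\{\frac{gs}{1+s},\ h\log(1+s)\Big\},
$$
and that
$$
\lim_{h\to\infty}\Gamma=\frac{gs}{(1+s)^{1+1/s}},\qquad
\Gamma\sim\min\Big\{g,\frac4\pi h\log s\Big\}\quad(s\to\infty).
$$
The last relation is uniform in $g$ and $h$. The same estimates hold for actual decay rates, so no other method of proof can improve on them. The Hamiltonian term disappears as soon as two coupling operators are allowed. We also determine, up to constants, the shortest time in which one coupling operator can reset a $d$-level system, for every $d$, $g$ and $h$.

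The upper bound rests on a dimension-free trace inequality (Lemma 7). Its proof uses Stahl's (2013) theorem to carry Zygmund's cosine argument for conjugate functions (Zygmund, 1959, Ch. VII) over to matrices. The matching systems are binary trees of triangular blocks. The blocks are based on the logarithmic growth of triangular truncation, as in Kahan (1973).

### 1.1 Notation

The Hilbert space $\mathscr H$ is separable, and scalars stand for multiples of the identity. We write $\operatorname{Re}A=(A+A^*)/2$. The number operator on $\ell^2(\mathbb N_0)$ is $N$. The symbols $\lesssim$ and $\asymp$ hide absolute positive constants. For $s>0$, put
$$
q=\frac1{1+s},\qquad c(s)=\max_{0\le y\le1}y(1-y^s)=\frac{s}{(1+s)^{1+1/s}} .
$$
Then $c(s)\asymp s/(1+s)$, $c(s)<1$ and $c(s)\le s/e$.

For $s\le1/2$, put $\varphi(s)=\tan(\pi s/2)$, so that $\varphi(s)\le2s$. For $s>1/2$, let $\varphi(s)$ be the least $y\ge12$ with $e^{\pi y/2}\ge400(1+s)y$. Then
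$$
\varphi(s)\asymp\log(1+s),\qquad \varphi(s)=\tfrac2\pi\log s+O(\log\log s)\quad(s\to\infty).\tag{1}
$$

## 2. Quantum Dynamical Semigroups and Lyapunov Operators

A *system* consists of a bounded self-adjoint operator $H$ and bounded operators $L_1,\dots,L_m$. Its generator is
$$
\mathcal L(X)=\sum_kL_k^*XL_k-K^*X-XK,\qquad K=\tfrac12\sum_kL_k^*L_k+iH .
$$
The maps $\mathcal T_t=e^{t\mathcal L}$ are unital and completely positive. A density operator evolves according to $\operatorname{tr}(X\rho_t)=\operatorname{tr}(\mathcal T_t(X)\rho)$. Throughout, $g$ and $h$ are positive numbers with
$$
\Big\|\sum_kL_kL_k^*\Big\|\le g,\qquad \|H\|\le h.\tag{2}
$$

**Definition 1.** Let $V\ge0$ be self-adjoint and possibly unbounded. Let $P$ be the projection onto its kernel, and let $Q=1-P$. We call $V$ a *Lyapunov operator with rate* $\gamma>0$ if $P$ has finite rank $r\ge1$, $V\ge pQ$ for some $p>0$, and
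$$
\operatorname{tr}(V\rho_t)\le e^{-\gamma t}\operatorname{tr}(V\rho)\quad\text{for all density operators }\rho\text{ and all }t\ge0.\tag{3}
$$

The first lemma identifies (3) with the inequality $\mathcal L(V)\le-\gamma V$. Let $\mathscr D$ be the union of the spectral subspaces of $V$ for bounded intervals.

**Lemma 2.** *Condition (3) is equivalent to*
$$
\sum_k\|V^{1/2}L_k\psi\|^2+\gamma\langle\psi,V\psi\rangle\le2\operatorname{Re}\langle V\psi,K\psi\rangle\qquad(\psi\in\mathscr D),\tag{4}
$$
*where finiteness of the left side is part of the condition. If $V$ is a Lyapunov operator with rate $\gamma$ and $0<\beta<1$, then $V^\beta$ is one with rate $\beta\gamma$.*

*Proof.* Assume (3), and let $\psi\in\mathscr D$. For large $M$,
$$\langle\psi,\mathcal T_t(\min(V,M))\psi\rangle\le e^{-\gamma t}\langle\psi,V\psi\rangle,$$
with equality at $t=0$. Differentiating at zero and letting $M\to\infty$ gives (4).

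Now assume (4). Put $W=1+\varepsilon V$ and $X=W^{-1}$. For $\chi\in\mathscr D$ and $\psi=X\chi$, (4) gives
$$
\sum_k\|W^{1/2}L_k\psi\|^2\le2\operatorname{Re}\langle\chi,K\psi\rangle-\gamma\langle\chi,(X-X^2)\chi\rangle .
$$
Completing a square gives
$$
\|X^{1/2}L_k\chi\|^2\ge2\operatorname{Re}\langle L_k\chi,L_k\psi\rangle-\|W^{1/2}L_k\psi\|^2 .
$$
Sum over $k$ and use $\sum_kL_k^*L_k=K+K^*$. The result is $\mathcal L(X)\ge\gamma(X-X^2)$.

The operators $X_u=(1+\varepsilon e^{-\gamma u}V)^{-1}$ satisfy $\dot X_u=\gamma(X_u-X_u^2)$. Hence $u\mapsto\mathcal T_{t-u}(X_u)$ is nonincreasing on $[0,t]$. With $f(v)=v/(1+v)$, this yields
$$
\operatorname{tr}\big(f(\varepsilon V)\rho_t\big)\le\operatorname{tr}\big(f(\varepsilon e^{-\gamma t}V)\rho\big).
$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves (3). Integrating instead against $\varepsilon^{-1-\beta}d\varepsilon$ proves the claim about $V^\beta$. ∎

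**Proposition 3.** *Every spectral subspace of a Lyapunov operator for a bounded interval is finite-dimensional.*

*Proof.* The bounded map $\mathcal L$ preserves the compact operators, so $\mathcal T_t(P)$ is compact. If $\psi$ is a unit vector in the spectral subspace for $[0,R]$, then (3) gives
$$\langle\psi,\mathcal T_t(P)\psi\rangle\ge1-e^{-\gamma t}R/p.$$
For large $t$ this is at least $1/2$. A compact operator cannot satisfy such a bound on an infinite-dimensional subspace. ∎

We can therefore list the nonzero eigenvalues of $V$, with multiplicity, as $0<p_1\le p_2\le\cdots$, with orthonormal eigenvectors $e_1,e_2,\dots$.

**Remark 4.** The exponential criterion of Emzir et al. (2020, Section 3) concerns a bounded $V$ with an isolated lowest eigenvalue $p_0$. It assumes
$$\operatorname{tr}(\mathcal L(V)\rho)\le-\gamma\operatorname{tr}(V\rho)+\zeta<0$$
whenever $\rho$ is not a ground state. By continuity, $\zeta\le\gamma p_0$ and $V-p_0$ satisfies (4). So, for our systems, this hypothesis can hold with a finite-dimensional ground space only if $\dim\mathscr H<\infty$.

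We shall also use Hölder's inequality in the following form. If $Y\ge0$ and $W>0$ has an orthonormal eigenbasis, then
$$
\operatorname{tr}Y^q\le(\operatorname{tr}WY)^q\,(\operatorname{tr}W^{-1/s})^{1-q}.\tag{5}
$$
Indeed, concavity gives $\operatorname{tr}Y^q\le\sum_j(Y_{jj})^q$ in that basis, and the scalar inequality applies.

## 3. Limits of Exponential Stability I: A Spectral Criterion

In this section we make Proposition 3 quantitative. The Hamiltonian plays no role here, because it does not contribute to the diagonal of $\mathcal L(V)$ in the eigenbasis of $V$.

**Theorem 5.** *Let $V$ be a Lyapunov operator with rate $\gamma>g\,c(s)$. Then*
$$
\sum_{n\ge1}\Big(\frac{p_1}{p_n}\Big)^{1/s}\le\frac{rg}{\gamma-g\,c(s)} .
$$

*Proof.* Complete $(e_n)$ by an orthonormal basis $e_{1-r},\dots,e_0$ of the kernel, and put $p_j=0$ for $j\le0$. Let $w_{jn}=\sum_k|\langle e_j,L_ke_n\rangle|^2$. By (2), $\sum_nw_{jn}\le g$. Taking $\psi=e_n$ in (4) gives
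$$
\gamma p_n\le\sum_jw_{jn}(p_n-p_j)_+ .
$$
Multiply by $p_n^{-1-1/s}$ and sum over $1\le n\le M$. Only indices $j\le M$ contribute. The quantity $(p_n-p_j)_+\,p_n^{-1-1/s}$ is at most $p_1^{-1/s}$ for $j\le0$. For $j\ge1$ it is at most $c(s)p_j^{-1/s}$, as one sees by putting $y=(p_j/p_n)^{1/s}$. Thus $Z=\sum_{n=1}^Mp_n^{-1/s}$ satisfies
$$\gamma Z\le rg\,p_1^{-1/s}+g\,c(s)Z.$$
Rearranging and increasing $M$ proves the claim. ∎

**Remark 6.** Take $H=0$ and two coupling operators
$$
L_1=\sqrt{g/2}\,\sum_{n\ge0}|n\rangle\langle2n|,\qquad L_2=\sqrt{g/2}\,\sum_{n\ge0}|n\rangle\langle2n+1| .
$$
Then $\mathcal L(N^s)=\frac g2(\lfloor N/2\rfloor^s-N^s)$, so $N^s$ has rate $\frac g2(1-2^{-s})\asymp g\,c(s)$. For $s=1$ this rate is exactly $g\,c(1)=g/4$. The function $c$ also occurs in the error exponent of the ideal photon channel (Wyner, 1988).

## 4. Limits of Exponential Stability II: A Hamiltonian Barrier

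We now turn to a single coupling operator $L$, and write $G=L^*L$. The proof follows the system from one jump to the next. In the lemma below, $Y$ is the initial state, and $X$ is the exponentially weighted time integral of its evolution before the jump. The weighted state after the jump is $LXL^*$. Because there is only one coupling operator, this has the same nonzero eigenvalues as $X^{1/2}GX^{1/2}$.

**Lemma 7.** *Let $G\ge0$, $X>0$ and $H=H^*$ be matrices of the same size, with $\|H\|\le h$. Put $J=\frac12G+iH-h\varphi(s)$. If $Y=JX+XJ^*\ge0$, then*
$$
\operatorname{tr}Y^q\le\operatorname{tr}\,(X^{1/2}GX^{1/2})^q .
$$

*Proof.* By scaling, we may take $h=1/2$. Write $B=2H$, $\varphi=\varphi(s)$, and $G_t=G+tX^{-1}$ for $t>0$. The matrix $A=G_t+iB-\varphi$ satisfies
$$
\operatorname{Re}(AX)=Y+t>0 .
$$
Testing this on eigenvectors of $A^*$ shows that every eigenvalue of $G_t+iB$ has real part greater than $\varphi$.

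The Ostrowski–Taussky inequality states that $\det\operatorname{Re}M\le|\det M|$ when $\operatorname{Re}M>0$ (Horn and Johnson, 2013, §7.8). Together with Lemma 15 of the Appendix, it gives
$$
\log\frac{\det(Y+t)}{\det(X^{1/2}GX^{1/2}+t)}\le\log\frac{|\det(G_t+iB-\varphi)|}{\det G_t}\le\operatorname{tr}\eta(G_t),
$$
where
$$
\eta(y)=\begin{cases}\log|1+(i-\varphi)/y|,&s\le1/2,\\[2pt] \big(\log(1/y)-1/q\big)\mathbf 1_{\{y<1\}},&s>1/2.\end{cases}\tag{6}
$$
For $z\in\mathbb C\setminus(-\infty,0)$,
$$
\int_0^\infty\log(1+z/t)\,t^{q-1}dt=\frac{\pi z^q}{q\sin\pi q}.\tag{7}
$$
It is therefore enough to show that $I=\int_0^\infty\operatorname{tr}\eta(G_t)\,t^{q-1}dt\le0$.

Define
$$
\nu(y)=\int_0^\infty\#\{\text{eigenvalues of }G_t\text{ below }y\}\,t^{q-1}dt .
$$
The substitution $t=yu$ gives
$$
y^{-q}\nu(y)=\int_0^\infty\#\{\text{eigenvalues of }G/y+uX^{-1}\text{ below }1\}\,u^{q-1}du .
$$
Since $G\ge0$, this is nondecreasing in $y$. It is also bounded, because the integrand vanishes for $u\ge\|X\|$.

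If $s>1/2$, we obtain
$$
I=\int_0^1\nu(y)\frac{dy}y-\frac{\nu(1)}q\le\nu(1)\int_0^1y^{q-1}dy-\frac{\nu(1)}q=0 .
$$

If $s\le1/2$, then $\eta(\infty)=0$ and
$$
\eta'(y)=\frac{\varphi(y-\varphi)-1}{y\,((y-\varphi)^2+1)} .
$$
This changes sign once, from negative to positive, at $y_0=\varphi+1/\varphi$. Moreover, $|\eta'(y)|y^q$ is integrable. Fubini's theorem and the monotonicity of $y^{-q}\nu(y)$ give
$$
I=-\int_0^\infty\eta'(y)\nu(y)\,dy\le-\frac{\nu(y_0)}{y_0^q}\int_0^\infty\eta'(y)y^q\,dy=\frac{\nu(y_0)}{y_0^q}\,\frac{\pi\operatorname{Re}\,(i-\varphi)^q}{\sin\pi q}.
$$
The last step uses integration by parts and (7). Finally, $\arg(i-\varphi)=\frac\pi2(1+s)$, so $(i-\varphi)^q$ is purely imaginary. ∎

**Theorem 8.** *Suppose that $m=1$, and let $V$ be a Lyapunov operator with rate $\gamma$. If $\delta=\gamma-2h\varphi(s)>0$, then*
$$
\sum_{n\ge1}\Big(\frac{p_1}{p_n}\Big)^{1/s}\le\frac{2rgs}{\delta}\Big(\frac{2\gamma}\delta\Big)^{1/s}.\tag{8}
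$$

*Proof.* Choose $b>0$ with $b/(p_1+b)=\delta/(2\gamma)$, and put $W=V+b$. Let $E=\operatorname{span}(e_1,\dots,e_M)$. On $E$ we have $\gamma V\ge(2h\varphi(s)+\delta/2)W$.

Let $F=LE$, and let $\Lambda:E\to F$ be the restriction of $L$. By (4), $F$ lies in the form domain of $W$. Denote by $W_E$ and $W_F$ the matrices of the quadratic form of $W$ on $E$ and $F$. Let $H_E$ be the compression of $H$ to $E$, and put
$$
G=\Lambda^*\Lambda\le g,\qquad J=\tfrac12G+iH_E-h\varphi(s).
$$
Adding $b\|L\psi\|^2=2b\operatorname{Re}\langle\psi,K\psi\rangle$ to (4) gives
$$
\Lambda^*W_F\Lambda+\tfrac\delta2W_E\le J^*W_E+W_EJ.\tag{9}
$$
In particular, every eigenvalue of $J$ has positive real part.

Put $Y=W_E^{-1-1/s}$ and $Z=\operatorname{tr}W_E^{-1/s}$, so that $\operatorname{tr}Y^q=\operatorname{tr}(W_EY)=Z$. The matrix
$$X=\int_0^\infty e^{-tJ}Ye^{-tJ^*}dt$$
is positive definite and solves $JX+XJ^*=Y$. By Lemma 7,
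$$
\operatorname{tr}(\Lambda X\Lambda^*)^q=\operatorname{tr}(X^{1/2}GX^{1/2})^q\ge Z,\qquad\text{and hence}\qquad\operatorname{tr}X^q\ge g^{-q}Z .
$$
Take the trace of (9) against $X$, and apply (5) to both terms on the left. With $Z_F=\operatorname{tr}W_F^{-1/s}$, we get
$$
Z^{1+s}Z_F^{-s}+\frac\delta{2g}Z\le Z .
$$
Consequently,
$$
Z_F\ge\Big(1-\frac\delta{2g}\Big)^{-1/s}Z\ge\Big(1+\frac\delta{2gs}\Big)Z .
$$
On the other hand, $\dim F\le M$, so the min–max principle gives $Z_F\le rb^{-1/s}+Z$. It follows that $Z\le2rgs\,b^{-1/s}/\delta$.

Since $p_1/p_n\le(p_1+b)/(p_n+b)$, the first $M$ terms in (8) sum to at most $(p_1+b)^{1/s}Z$. This proves (8). ∎

The threshold $2h\varphi(s)$ does not involve $g$. The coupling strength enters only through the constant in (8).

**Remark 9.** If $H=0$, we may let $h\downarrow0$ in (8). Keeping the first $n$ terms and taking $s=n\gamma/(2erg)$ gives
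$$p_n\ge\tfrac12p_1\exp\big(n\gamma/(2erg)\big).$$
Boundedness of $L$ is essential here: the annihilation operator $L=a$ gives $\mathcal L(N)=-N$ with $H=0$.

The standard converse Lyapunov integral turns Theorems 5 and 8 into a statement about individual trajectories.

**Corollary 10.** *Let $P\ne0$ be a finite-rank projection with $\mathcal T_t(P)\ge P$ for all $t\ge0$, and let $Q=1-P$. If a density operator satisfies $\operatorname{tr}\rho^{1/(1+s)}=\infty$, then*
$$
\limsup_{t\to\infty}\frac1t\log\operatorname{tr}(Q\rho_t)\ge-\gamma_0,
$$
*where $\gamma_0=g\,c(s)$ in general, and $\gamma_0=\min\{g\,c(s),\,2h\varphi(s)\}$ if $m=1$.*

*Proof.* Suppose not. Then, for some $\gamma>\gamma_0$, the functional
$$v(\sigma)=\int_0^\infty e^{\gamma t}\operatorname{tr}(Q\sigma_t)\,dt$$
is finite at $\rho$. The form $\psi\mapsto v(|\psi\rangle\langle\psi|)$ is an increasing limit of bounded positive forms, so it is closed. It defines a self-adjoint operator $V\ge0$ on the closure $\mathscr K$ of its domain.

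States with finite $v$ are supported in $\mathscr K$, and they are dense among the states supported there. Since $v(\sigma_t)\le e^{-\gamma t}v(\sigma)$, the evolution preserves support in $\mathscr K$. For $\psi\in\mathscr K$ and $\chi\perp\mathscr K$, differentiating $(|\psi\rangle\langle\psi|)_t\,\chi=0$ at zero gives
$$
\sum_k\langle L_k\psi,\chi\rangle L_k\psi=\langle K\psi,\chi\rangle\psi .
$$
Pairing with $\chi$ shows that each $L_k$ preserves $\mathscr K$, and then so does $K$. Thus the evolution on $\mathscr K$ is generated by the compressions of $H$ and the $L_k$, which satisfy (2).

We have $0\le\mathcal T_t(Q)\le Q$, and norm continuity gives $\mathcal T_t(Q)\ge Q/2$ for small $t$. Hence $V$ is a Lyapunov operator on $\mathscr K$, with rate $\gamma$ and kernel $\operatorname{ran}P$. Theorem 5 or Theorem 8 gives $\operatorname{tr}(1+V)^{-1/s}<\infty$. Now (5) implies $\operatorname{tr}\rho^q<\infty$, a contradiction. ∎

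The same lower bound holds for the trace distance from $\rho_t$ to any set of states supported in $\operatorname{ran}P$, because that distance is at least $\operatorname{tr}(Q\rho_t)$.

## 5. Examples

We now construct systems with one coupling operator that match these bounds. In each of them, an orthonormal basis consists of a vector $e_0$ and a family of finite blocks. The operator $V$ is diagonal, $Ve_0=Le_0=He_0=0$, and $H$ preserves the span of each block. The operator $L$ maps different blocks into the spans of disjoint finite sets of basis vectors.

It follows that $L^*L$, $L^*VL$ and $K$ are block diagonal. Conditions (2) and (4) can therefore be checked one block at a time.

### 5.1 Triangular Systems on a Binary Tree

**Lemma 11.** *Let $G\ge0$ be a singular $n\times n$ matrix, $n\ge2$, whose diagonal entries all equal $g_0$. Let $K_0$ be the upper triangular matrix with real diagonal and $K_0+K_0^*=G$, and put $H_0=(K_0-K_0^*)/(2i)$. Suppose that $0<z<1$ and*
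$$
\gamma=\frac{1-z}{1+z}\,g_0-z^2\|G\|>0 .
$$
*Then there is an infinite-dimensional system with one coupling operator, $\|L\|^2=\|G\|$ and $\|H\|=\|H_0\|$, which has a Lyapunov operator with rate $\gamma$, $r=1$ and $p_j=O(j^{\,2n\log_2(1/z)})$.*

*Proof.* Write $G=A^*A$, where $A$ has $n-1$ rows. A QR factorization of $A$ gives $G=R^*R$, where $R$ is an upper triangular $n\times n$ matrix with zero last row.

To each vertex $v$ of the rooted binary tree, of depth $|v|$, attach a block $e_{v,1},\dots,e_{v,n}$. Let $H$ act on each block as $H_0$, and put
$$
Ve_{v,j}=z^{-2(n|v|+j)}e_{v,j},\qquad Le_{v,k}=\sum_{j=1}^{n-1}R_{jk}f_{v,j}.
$$
Here $f_{v,j}=e_{v,j-1}$ for $j\ge2$. At the root, $f_{v,1}=e_0$. For the two children of a vertex $u$, the vectors $f_{v,1}$ are $e_{u,n-1}$ and $e_{u,n}$.

The $f_{v,j}$ are distinct basis vectors. The eigenvalue of $V$ at $f_{v,j}$ is at most $z^2$ times that at $e_{v,j}$. With $D=\operatorname{diag}(z^{-2j})$, it therefore suffices to prove
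$$
K_0^*D+DK_0-z^2R^*DR\ge\gamma D.\tag{10}
$$

Let $U_\theta=\operatorname{diag}(e^{ij\theta})$, and define
$$
\mathcal P(M)=\big(z^{|j-k|}M_{jk}\big)_{j,k}=\int_0^{2\pi}U_\theta MU_\theta^*\,\frac{1-z^2}{|1-ze^{i\theta}|^2}\,\frac{d\theta}{2\pi}.
$$
The Poisson kernel has mean one and is at least $(1-z)/(1+z)$. Hence $\|\mathcal P(R)\|\le\|R\|$ and $\mathcal P(G)\ge\frac{1-z}{1+z}g_0$. For upper triangular $M$, we have $D^{1/2}MD^{-1/2}=\mathcal P(M)$. Multiplying the left side of (10) on both sides by $D^{-1/2}$ therefore gives
$$\mathcal P(G)-z^2\mathcal P(R)^*\mathcal P(R)\ge\gamma.$$

Finally, the eigenvector for $p_j$ lies at depth at most $\log_2j$, which gives the growth estimate. ∎

We shall also use the *truncated tree with $k$ generations*, which consists of $e_0$ and the blocks of depth less than $k$. It has the same rate. Exactly $2^k$ of its basis vectors are not among its vectors $f_{v,j}$; we call these *free*.

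To keep the Hamiltonian small, we choose $G$ as follows. Let $C$ have zero diagonal and off-diagonal entries $1/|j-k|$, and let $\lambda$ be its largest eigenvalue. Testing on the constant vector gives
$$
\lambda\ge2\sum_{j=2}^n\frac1j\ge\max\{1,\ 2\log n-2\}.\tag{11}
$$
The matrix $C$ is Toeplitz with symbol $-2\log|1-e^{i\theta}|\ge-2$. Thus, for $\sigma>0$, the matrix $G=\sigma(\lambda-C)$ is positive semidefinite and singular, with $g_0=\sigma\lambda$ and $\|G\|\le\sigma(\lambda+2)\le3g_0$.

The off-diagonal entries of $H_0$ are $\sigma/(2i(j-k))$. Its symbol is $\sigma(\pi-\theta)/2$ on $(0,2\pi)$, so $\|H_0\|\le\pi\sigma/2$. The choice $\sigma=\min\{g/(\lambda+2),\,2h/\pi\}$ satisfies (2), and Lemma 11 gives
$$
\gamma\ge\Big(\frac{1-z}{1+z}-3z^2\Big)\min\Big\{\frac{g\lambda}{\lambda+2},\ \frac{2h\lambda}\pi\Big\}.\tag{12}
$$

### 5.2 Systems with a Strong Hamiltonian

**Lemma 12.** *For every $s>0$ and $0<\gamma<g\,c(s)$, there is an infinite-dimensional system with one coupling operator, $\|L\|^2\le g$ and a bounded Hamiltonian, which has a Lyapunov operator with rate $\gamma$, $r=1$ and $p_j=O(j^s)$.*

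*Proof.* We may take $g=1$. Choose a rational $y=k/n\in(0,1)$ and distinct $v_1,\dots,v_n\in(0,1]$ such that $y(1-y^s/v_j)\ge\gamma$ for all $j$. Let $F$ consist of $k$ rows of the unitary $n\times n$ Fourier matrix. Then $G=F^*F$ is a projection with constant diagonal $y$.

Put $D=\operatorname{diag}(v_j)$ and $M=y^sG-\frac12(GD+DG)$. Let $H_0$ have zero diagonal and off-diagonal entries $iM_{jl}/(v_l-v_j)$. This matrix is Hermitian, and
$$
M+i[H_0,D]=\operatorname{diag}\big(y(y^s-v_j)\big)\le-\gamma D.\tag{13}
$$

Next apply Lemma 11 to the projection onto the vectors in $\mathbb C^{n'}$ whose coordinates sum to zero. For large $n'$ and small $z$, its rate exceeds $\gamma$, because $\gamma<1$. Truncate this tree so that it has at least $n$ free vectors. Rescale its Lyapunov operator so that all its eigenvalues are at most $y^s$.

Add blocks of size $n$, indexed by $b=1,2,\dots$, on which $H=H_0$ and $V=b^sD$. Form a list that begins with $n$ free vectors of the tree and continues with the basis vectors of blocks $1,2,\dots$. Let $L$ map block $b$, by the matrix $F$, into the span of the vectors in positions $k(b-1)+1,\dots,kb$.

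Each of these vectors lies in the tree or in a block of index at most $yb$. Its eigenvalue is therefore at most $(yb)^s$. Multiplying (13) by $b^s$ now proves (4) on block $b$. Since all the added blocks have the same size, $p_j=O(j^s)$. ∎

### 5.3 Systems with the Optimal Rate

Let $\Gamma(s;g,h)$ be the supremum of the rates of Lyapunov operators with $p_n=O(n^s)$, over all infinite-dimensional systems with one coupling operator that satisfy (2).

We also define a rate that makes no reference to Lyapunov operators. Let $\widetilde\Gamma(s;g,h)$ be the supremum of the numbers $\gamma$ for which some such system on $\ell^2(\mathbb N_0)$ leaves $|0\rangle\langle0|$ invariant and satisfies
$$
1-\langle0|\rho_t|0\rangle=O(e^{-\gamma t})\quad\text{whenever }\operatorname{tr}(N^s\rho)<\infty .
$$
The constant may depend on the system and on $\rho$.

**Theorem 13.** *The following statements hold for $\Gamma$, and also for $\widetilde\Gamma$.*

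1. *For all $s,g,h>0$,*
$$\Gamma(s;g,h)\asymp\min\Big\{\frac{gs}{1+s},\ h\log(1+s)\Big\}.$$
2. *For all $s,g>0$,*
$$\lim_{h\to\infty}\Gamma(s;g,h)=\frac{gs}{(1+s)^{1+1/s}}.$$
3. *As $s\to\infty$, uniformly in $g,h>0$,*
$$\Gamma(s;g,h)=\Big(1+O\Big(\frac{\log\log s}{\log s}\Big)\Big)\min\Big\{g,\ \frac4\pi h\log s\Big\}.$$

*Proof.* If $p_n=O(n^s)$, then $\sum p_n^{-1/s}=\infty$. Theorems 5 and 8 therefore give
$$\Gamma\le\min\{g\,c(s),\,2h\varphi(s)\}.$$
The diagonal state with weights proportional to $(n\log n)^{-1-s}$, $n\ge2$, has $\operatorname{tr}(N^s\rho)<\infty$ and $\operatorname{tr}\rho^q=\infty$. By Corollary 10, the same bound holds for $\widetilde\Gamma$. With (1), this proves all the upper estimates.

For the lower estimate in part 1 with $s\ge8$, use (12) with $z=1/4$ and $n=\lfloor s/4\rfloor$. The growth exponent is $4n\le s$. The first factor in (12) exceeds $2/5$, and (11) gives $\lambda\gtrsim\log(1+s)$. For $s<8$, use the system constructed for $s=8$, and replace $V$ by $V^{s/8}$ as in Lemma 2.

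The lower estimate in part 2 is Lemma 12.

For part 3, use (12) with $z=1/\log s$ and $n=\lfloor s/(2\log_2\log s)\rfloor$. The growth exponent is at most $s$, and (11) gives $\lambda\ge2\log s-O(\log\log s)$.

All these examples have $r=1$. Numbering their eigenvectors in increasing order of eigenvalue gives $p_1Q\le V\le C_0N^s$ for some $C_0$. By (3), the lower estimates also hold for $\widetilde\Gamma$. ∎

### 5.4 Finite-Level Systems

Consider systems on $\mathbb C^d$ that have one coupling operator, satisfy (2), and have a pure invariant state $|e_0\rangle\langle e_0|$. Let $\tau(d;g,h)$ be the infimum of the times $t$ for which one of them achieves $\langle e_0,\rho_te_0\rangle\ge1/2$ for every initial state.

**Corollary 14.** *Let $d\ge2$ and $\mu=\min\{g,h\}$. Then*
$$
\tau(d;g,h)\asymp\frac1\mu\log\Big(1+\frac{d\mu}g\Big).
$$

*Proof.* Suppose that a system achieves the time $t$, and put $Q=1-|e_0\rangle\langle e_0|$. Then $\mathcal T_u(Q)\le Q$ for all $u\ge0$, and $\mathcal T_t(Q)\le Q/2$. Therefore
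$$
V=Q+\frac1{2t}\int_0^\infty\mathcal T_u(Q)\,du
$$
satisfies $Q\le V\le2Q$ and $\mathcal L(V)\le-\gamma V$, with $\gamma=1/(4t)$.

Theorem 5 with $s=\gamma/g$ gives $d-1\le(2g/\gamma)2^{g/\gamma}$, and so $gt\gtrsim\log d$. This is the lower bound when $h\ge g$.

When $h<g$, apply Theorem 8 with $h'=\max\{h,\gamma/4\}$ in place of $h$, and with $s=\gamma/(8h')\le1/2$. Then $\delta\ge\gamma/2$, and (8) gives
$$
d\le2(d-1)\le\frac g{h'}\,8^{8h'/\gamma}.
$$
If $h\le\gamma/4$, this yields $t\gtrsim d/g\ge h^{-1}\log(1+dh/g)$. If $h>\gamma/4$, taking logarithms yields $\log(1+dh/g)\lesssim ht$. This proves the lower bound.

For the upper bound, use Lemma 11 with $n=2$, $z=1/4$ and
$$G=\frac\mu2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
This system satisfies (2) and has rate at least $\gamma=\mu/5$. Truncate it to $k$ generations. To each free vector $u_0$, attach a chain of at most $\ell=\lceil2g/\mu\rceil$ blocks of size one, with
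$$
Lu_j=\sqrt g\,u_{j-1},\qquad Hu_j=0,\qquad Vu_j=256^k(1-\gamma/g)^{-j}u_j\qquad(j\ge1).
$$
The rate is still $\gamma$, and $Q\le V\le4\cdot256^kQ$. The time achieved is therefore $O((k+1)/\mu)$. By varying the chain lengths, we obtain every dimension from $2^{k+1}-1$ to $2^{k+1}-1+\ell2^k$.

Choose the least $k\ge0$ with $d\le2^{k+1}-1+\ell2^k$. If $k\ge1$, minimality gives $d\ge2^{k+1}-1$ and $d\mu/g\ge2^k$, and the bound follows. If $k=0$, then $d\mu/g\le4$. In that case a single chain attached to $e_0$, with $\gamma=g/d$, achieves time $O(d/g)$, as required. ∎

## 6. Conclusion

For a bounded generator with finitely many coupling operators, an exponential Lyapunov inequality with a finite-dimensional, isolated ground space forces the eigenvalues of the Lyapunov operator to grow at least polynomially. With one coupling operator, the Hamiltonian imposes a further limit that is independent of the coupling strength. Together, the two limits give the optimal rate up to absolute constants for all parameters, and with sharp constants as $h\to\infty$ or $s\to\infty$.

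We have not determined the exact value of $\Gamma(s;g,h)$ at fixed finite parameters. Our proofs do not cover time-dependent controls.

## Appendix

### A Determinant Inequality

We use the following theorem of Stahl (2013), formerly the Bessis–Moussa–Villani conjecture. If $A$ and $B$ are Hermitian matrices, there is a finite positive measure $\omega$, supported in the convex hull of the spectrum of $B$, such that
$$
\operatorname{tr}e^{A-zB}=\int e^{-zu}\,d\omega(u)\qquad(z\in\mathbb C).
$$
The theorem is usually stated for $B\ge0$ and $z\ge0$. Shifting $B$ and continuing analytically gives the form above.

If $G$ is Hermitian, $\|B\|\le1$ and $0\le a\le\pi/2$, then taking $A=-aG$ and $z=ia$ gives
$$
\operatorname{Re}\operatorname{tr}e^{-a(G+iB)}=\int\cos(au)\,d\omega(u)\ge\cos a\ \operatorname{tr}e^{-aG}.\tag{14}
$$

**Lemma 15.** *Let $G>0$ and $B=B^*$ be matrices with $\|B\|\le1$. Suppose that every eigenvalue of $G+iB$ has real part at least $\varphi=\varphi(s)$. Then, with $\eta$ as in (6),*
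$$
\Delta:=\log\frac{|\det(G+iB-\varphi)|}{\det G}\le\operatorname{tr}\eta(G).
$$

*Proof.* Let $u_j$ be an orthonormal eigenbasis of $G$, with eigenvalues $y_j$. For real $x$,
$$\|(G+iB-x)u_j\|^2=(y_j-x)^2+\|Bu_j\|^2.$$
Hadamard's inequality gives
$$
\log|\det(G+iB-x)|\le\frac12\sum_j\log\big((y_j-x)^2+1\big).\tag{15}
$$
For $s\le1/2$, the choice $x=\varphi$ proves the lemma.

Let $s>1/2$, so that $\varphi\ge12$. Put $a=\frac\pi2(1-1/\varphi)$. Then $a\ge1/\varphi$ and $\cos a\ge1/\varphi$.

Let $\lambda$ be an eigenvalue of $G+iB$, with real part $\xi\ge\varphi$. Since $|\operatorname{Im}\lambda|\le1$,
$$
\Big|1-\frac\varphi\lambda\Big|^2=1-\frac{\varphi(2\xi-\varphi)}{|\lambda|^2}\le1-\frac\varphi{2\xi}.
$$
Using $\xi/\varphi\le e^{(\xi-\varphi)/\varphi}$, we obtain
$$
\log\Big|1-\frac\varphi\lambda\Big|\le-\frac\varphi{4\xi}\le-\frac14e^{a(\varphi-\xi)}\le-\frac14e^{a\varphi}\operatorname{Re}e^{-a\lambda}.
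$$
Sum over the eigenvalues, with algebraic multiplicity. Then apply (14), and (15) with $x=0$. This gives
$$
\Delta\le\sum_j\Big(\frac12\log(1+y_j^{-2})-\kappa(y_j)\Big),\qquad\kappa(y)=\frac1{4\varphi}e^{\frac\pi2(\varphi-1-y)}.
$$
Adding the bound on $\Delta$ that follows from (15) with $x=\varphi$, we get
$$
2\Delta\le\sum_j\big(f(y_j)-\kappa(y_j)\big),\qquad f(y)=\frac12\log\frac{((y-\varphi)^2+1)(y^2+1)}{y^4}.
$$
It remains to check that $f-\kappa\le2\eta$. Put $y_*=\varphi/2+1$.

If $y\ge y_*$, then $(y-\varphi)^2+1\le y^2-1$, so $f(y)\le0$.

If $y\le y_*$, then
$$
f(y)\le\log(2\varphi)+2\max\{0,\log(1/y)\},\qquad
\kappa(y)\ge\kappa(y_*)=\frac{e^{\pi\varphi/4-\pi}}{4\varphi}\ge\log(2\varphi).
$$
The last inequality holds at $\varphi=12$, and the ratio of its two sides increases with $\varphi$. This settles the range $1\le y\le y_*$.

Finally, let $y<1$. Since $\kappa(1)\ge2\kappa(y_*)$, the definition of $\varphi$ gives
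$$
\kappa(y)-\log(2\varphi)\ge\frac{\kappa(1)}2=\frac{e^{\pi\varphi/2}}{8e^\pi\varphi}\ge\frac{50}{e^\pi}(1+s)\ge\frac2q .
$$
Hence $f(y)-\kappa(y)\le2\log(1/y)-2/q=2\eta(y)$. ∎
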